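\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Null Controllability of Degenerate Wave Equations\\ from Measurable Sets of Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
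\maketitle

\begin{abstract}
We study the equation $w_{tt}-(x^\alpha w_x)_x=0$, $0<\alpha<2$, with a control at the nondegenerate endpoint which may act only at the times of a bounded measurable set $E$. First, the null controllable data are shown to have finite codimension if and only if $E$ satisfies a ray condition and a phase condition of Helson--Szeg\H{o} type. Then these two conditions are shown to be necessary and sufficient for null controllability, provided that $|E|$ differs from the round-trip time $T_\alpha$ and $\alpha\notin\{\frac85,\frac{12}7,\frac{16}9,\dots\}$. Counterexamples show that neither restriction can be dropped. The main step is a unique continuation theorem: if $\alpha\notin\{\frac43,\frac85,\frac{12}7,\dots\}$, the equation is approximately controllable from $A\cup(A+kT_\alpha)$ for every bounded set $A$ of positive measure and every integer $k\geq1$.
\end{abstract}

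\section{Introduction and main results}

Fix $T>0$, $L>0$ and $\alpha\in(0,2)$. We are concerned with the control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w_{tt}-(x^\alpha w_x)_x=0 & (x,t)\in(0,L)\times(0,T),\\[1mm]
w(0,t)=0\ \ (\alpha<1),\qquad (x^\alpha w_x)(0,t)=0\ \ (\alpha\geq1) & t\in(0,T),\\[1mm]
w(L,t)=\theta(t) & t\in(0,T),\\[1mm]
w(x,0)=w_0(x),\quad w_t(x,0)=w_1(x) & x\in(0,L).
\end{array}\right.
\end{equation}
Let $H^1_\alpha$ be the space of those $u\in L^2(0,L)$ which are locally absolutely continuous in $(0,L]$ and satisfy $x^{\alpha/2}u_x\in L^2(0,L)$, $u(L)=0$, and also $u(0)=0$ if $\alpha<1$. Let $H_\alpha^*$ be its dual. For $(w_0,w_1)\in L^2(0,L)\times H_\alpha^*$ and $\theta\in L^2(0,T)$, the system has a unique solution by transposition, and $(w,w_t)$ is continuous in time with values in this space \cite[Theorem 1.1]{ZG}. Put
$$T_\alpha=\frac{4}{2-\alpha}L^{\frac{2-\alpha}{2}},\qquad \mu=\frac{|1-\alpha|}{2-\alpha},\qquad \kappa=\mu-\frac12 .$$
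Zhang and Gao \cite[Theorem 1.2]{ZG} proved that (\ref{sys}) is null controllable for $T>T_\alpha$ and is not for $T<T_\alpha$. They also showed that no time suffices when $\alpha\geq2$. Our aim is to replace the interval of control times by an arbitrary measurable set.

\begin{definition}
For a measurable set $E\subset(0,T)$, let $\cN(E)$ be the space of those $(w_0,w_1)\in L^2(0,L)\times H_\alpha^*$ for which some $\theta\in L^2(0,T)$, vanishing outside $E$, yields $w(T)=w_t(T)=0$. The system is null controllable from $E$ if $\cN(E)$ is the whole space, and approximately controllable from $E$ if $\cN(E)$ is dense.
\end{definition}

Since the free evolution is invertible, these properties are equivalent to exact and approximate controllability in the usual sense. Set
$$\chi(t)=e^{2\pi i\kappa t/T_\alpha},\qquad E^\flat=\big\{t\in E\ \big|\ \chi \mbox{ is constant on } E\cap(t+T_\alpha\Z)\big\}.$$
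We use the following ray condition and phase condition.

\medskip
\noindent{\bf (H1)} For almost every $t\in\R$, the set $t+T_\alpha\Z$ meets $E$.

\medskip
\noindent{\bf (H2)} There is a $T_\alpha$-periodic $h\in L^\infty(\R)$, with only finitely many nonzero Fourier coefficients of negative index, such that $\re(h\overline\chi)\geq1$ a.e. in $E^\flat$.

\medskip
Notice that $\kappa$ is an integer exactly when $\alpha=\frac{4l}{2l+1}$ with an integer $l\geq1$. Then $\kappa=l-1$, and (H2) holds with $h=\chi$. Let
$$\cS=\Big\{\frac{4l}{2l+1}\ \Big|\ l=2,3,\dots\Big\}=\Big\{\frac85,\frac{12}7,\frac{16}9,\dots\Big\}.$$
Our main result reads as follows.

\begin{theorem}\label{t1}
Let $\alpha\in(0,2)$, and let $E\subset(0,T)$ be measurable.

\smallskip\noindent $(1)$ $\cN(E)$ has finite codimension if and only if {\rm(H1)} and {\rm(H2)} hold.

\smallskip\noindent $(2)$ If $\alpha\notin\cS$ and $|E|\neq T_\alpha$, then $(\ref{sys})$ is null controllable from $E$ if and only if {\rm(H1)} and {\rm(H2)} hold.

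\smallskip\noindent $(3)$ For every $\alpha\in(0,2)$, the system is null controllable from $E$ in each of the following cases: $E$ contains an interval of length $T_\alpha$ and satisfies {\rm(H2)}; or $E$ is open and meets every set $t+T_\alpha\Z$.

\smallskip\noindent $(4)$ Neither restriction in $(2)$ can be dropped. There exist $T$ and $E$ such that {\rm(H1)} and {\rm(H2)} hold but null controllability fails: with $|E|=T_\alpha$ whenever $2\kappa\notin\Z$, and with $|E|>T_\alpha$ whenever $\alpha\in\cS$.
\end{theorem}

By (H1), null controllability requires $|E|\geq T_\alpha$. For approximate controllability, a set of arbitrarily small measure can be enough.

\begin{theorem}\label{t2}
Let $\alpha\in(0,2)$, let $k\geq1$ be an integer, and let $E\subset(0,T)$ be measurable.

\smallskip\noindent $(1)$ If $\kappa\notin\Z$ and $|E\cap(E+kT_\alpha)|>0$, then $(\ref{sys})$ is approximately controllable from $E$.

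\smallskip\noindent $(2)$ If $\kappa\in\Z$ and $E=I\cup(I+kT_\alpha)$, where $I$ is an interval shorter than $T_\alpha$, then $(\ref{sys})$ is not approximately controllable from $E$.
\end{theorem}

Condition (H2) is easy to check for a finite union of intervals $E$. For $s\in\R$, put
$$Z^\pm(s)=\big\{e^{2\pi i\kappa k}\ \big|\ k\in\Z,\ \ s+kT_\alpha\pm\tau\in E\mbox{ for all small }\tau>0\big\}.$$
We call $s$ \emph{resonant} if $Z^+(s)=\{z\}$ and $Z^-(s)=\{-z\}$ for some $z\in\C$.

\begin{corollary}\label{c1}
A finite union of intervals $E$ satisfies {\rm(H2)} if and only if it has no resonant point. Hence, for such $E$ with $|E|\neq T_\alpha$ and for $\alpha\in(0,2)\setminus\cS$, null controllability from $E$ is equivalent to {\rm(H1)} together with the absence of resonant points.
\end{corollary}

For general sets, a second critical time appears, beyond which the ray condition stops being sufficient.

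\begin{corollary}\label{c2}
Let $\alpha\in(0,2)$ and $\kappa\notin\Z$. Put $\|\kappa\|=\operatorname{dist}(\kappa,\Z)$, and let $N_\alpha$ be the smallest integer such that $N_\alpha\|\kappa\|\geq\frac12$.

\smallskip\noindent $(1)$ If $T<N_\alpha T_\alpha$, then $(\ref{sys})$ is null controllable from every measurable $E\subset(0,T)$ which satisfies {\rm(H1)} and $|E|>T_\alpha$.

\smallskip\noindent $(2)$ If $T>N_\alpha T_\alpha$, there is an open set $E\subset(0,T)$ which satisfies {\rm(H1)} and $|E|>T_\alpha$, and for which $\cN(E)$ has infinite codimension.
\end{corollary}

\begin{remark}
Let $\alpha=\frac12$, so that $\kappa=-\frac16$. For an integer $k\geq1$, let $E$ be the union of $(0,\frac12T_\alpha)$ and $((k+\frac12)T_\alpha,(k+\frac54)T_\alpha)$. The system is approximately controllable from $E$ for every $k$. It is null controllable from $E$ if and only if $k\not\equiv3\pmod 6$.
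\end{remark}

\begin{remark}
The choice $E=(0,T)$ gives back the result of \cite{ZG} for all $\alpha\in(0,2)$. It also covers the time $T=T_\alpha$, left open there: null controllability holds if and only if $\mu\notin\Z$, that is, $\alpha\neq2-\frac1l$ for all integers $l\geq1$. We claim no novelty for this special case, which is within reach of the classical theory of exponential bases \cite{HNP}. The same exceptional exponents appear in \cite{CMU}.
\end{remark}

\begin{remark}
If $|E|=T_\alpha$ or $\alpha\in\cS$, and $E$ is not covered by Theorem $\ref{t1}(3)$, we decide null controllability only up to a finite-dimensional obstruction. We do not describe this obstruction in general.
\end{remark}

Boundary control of degenerate wave equations has been studied for controls acting on a whole time interval. Gueye \cite{G} placed the control at the degenerate endpoint. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} treated general coefficients by multipliers, and Allal, Moumni and Salhi \cite{AMS} added a singular potential. Cannarsa, Martinez and Urbani \cite{CMU} analyzed a bilinear problem with Neumann conditions, including the time $T_\alpha$ apart from the exponents $2-\frac1l$.

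Time-dependent control regions have been considered for nondegenerate equations. The geometric control condition of \cite{BLR} was extended to them in \cite{LLTT}, and a covering condition like (H1) is found in \cite{AAL} for controls alternating between the ends of a string. Niu, Wang and Xiang \cite{NWX} and Huang and Xiang \cite{HX} characterized the measurable interior space-time sets which observe the classical one-dimensional wave equation. There too, the ray condition has to be supplemented by a second condition, of a different kind. We know of no earlier characterization of the admissible sets of control times for (\ref{sys}).

The results can be understood by following a wave, which returns to $x=L$ after the time $T_\alpha$. For the classical string it returns unchanged. Then (H1) is necessary and sufficient both for null and for approximate controllability. In (\ref{sys}), the reflection at $x=0$ multiplies high positive frequencies by $e^{i\pi\kappa}$ and high negative frequencies by $e^{-i\pi\kappa}$. Unless $\kappa\in\Z$, it therefore involves the Hilbert transform. This nonlocal term can hide energy from $E$, which leads to (H2). It also spreads information, which leads to Theorem \ref{t2}, much as in the antilocality property of \cite{SG}. The proof of Theorem \ref{t1}(1) adapts the duality argument of Helson and Szeg\H{o} \cite{HS}. The proof of Theorem \ref{t2} combines the similarity principle of Bers and Vekua \cite{V} with an argument of Carlson type.

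Section 2 reduces the problem to nonharmonic Fourier series. Section 3 deals with controllability up to finite codimension, and Section 4 with unique continuation. Section 5 completes the proofs and contains the counterexamples.

\section{Reduction to nonharmonic Fourier series}

All function spaces are taken over $\C$; real controls for real data are obtained by taking real parts. Let $v$ solve (\ref{sys}) with $\theta=0$ and data $(v_0,v_1)\in H^1_\alpha\times L^2(0,L)$. By transposition, $\theta$ steers $(w_0,w_1)$ to rest if and only if
\begin{equation}\label{dual}
\langle w_1,v_0\rangle-\int_0^Lw_0v_1\,dx=L^\alpha\int_0^T\theta(t)v_x(L,t)\,dt\qquad\mbox{for all }(v_0,v_1).
\end{equation}
Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\mu$. The operator $-(x^\alpha u_x)_x$ has the eigenvalues $(2j_n/T_\alpha)^2$. Its normalized eigenfunctions satisfy $|\Phi_n'(L)|=C(\alpha,L)j_n$; see the proof of \cite[Theorem 3.1]{ZG}.

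{\it From now on we rescale time so that $T_\alpha=2$.} Thus $\chi(t)=e^{i\pi\kappa t}$. With $\lambda_{\pm n}=\pm j_n$ and $\Z^*=\Z\setminus\{0\}$, we have
\begin{equation}\label{f}
v_x(L,t)=f(t)=\sum_{n\in\Z^*}c_ne^{i\lambda_nt},
\end{equation}
and $(v_0,v_1)\mapsto c$ is an isomorphism onto $\ell^2=\ell^2(\Z^*)$. McMahon's formula \cite[\S15.53]{W} gives
\begin{equation}\label{mc}
j_n=\pi\Big(n+\frac\kappa2\Big)+O\Big(\frac1n\Big).
\end{equation}
In particular the $\lambda_n$ are separated, so that Ingham's upper estimate holds:
\begin{equation}\label{ing}
\sup_{s\in\R}\int_s^{s+1}|f|^2dt\leq C\|c\|_{\ell^2}^2 .
\end{equation}
Let $X\subset L^2_{\rm loc}(\R)$ be the space of all series (\ref{f}), normed by $\|c\|_{\ell^2}$. It is invariant under translations and complex conjugation. Define $\cO_E,\cM_E:\ell^2\to L^2(E)$ by
$$\cO_Ec=f|_E,\qquad \cM_Ec=\sum_{n\geq1}\big(c_ne^{i\pi(n+\kappa/2)t}+c_{-n}e^{-i\pi(n+\kappa/2)t}\big)\Big|_E .$$
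By (\ref{mc}), $\cO_E-\cM_E$ is a Hilbert--Schmidt operator.

\begin{lemma}\label{ldual}
$(1)$ The system is approximately controllable from $E$ if and only if $\cO_E$ is injective.

\noindent$(2)$ $\cN(E)$ has finite codimension if and only if, for some $N\geq1$, the operator $\cM_E$ is bounded below on $\ell^2_N=\{c\in\ell^2\,|\,c_n=0\mbox{ for }|n|<N\}$.

\noindent$(3)$ The system is null controllable from $E$ if and only if $\cN(E)$ has finite codimension and $\cO_E$ is injective.
\end{lemma}

\pf{Proof} By (\ref{dual}), $\cN(E)$ is, up to an isomorphism, the range of the transpose of $\cO_E$. This gives (1). An operator range of finite codimension is closed, which gives (3). It also shows that $\cN(E)$ has finite codimension exactly when $\cO_E$ has closed range and finite-dimensional kernel. This property is stable under compact perturbations, so we may replace $\cO_E$ by $\cM_E$. Finally, a finite-dimensional subspace meets $\ell^2_N$ trivially for large $N$, and (2) follows.\epf

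\begin{lemma}\label{lint}
If $f\in X$ vanishes a.e. in an interval of length $2$, then $f=0$.
\end{lemma}

\pf{Proof} We may assume that the interval is $(-1,1)$. The entire function $\phi(\zeta)=\zeta^{-\mu}J_\mu(\zeta)$ has exponential type $1$, is bounded on $\R$, and has simple zeros at the $\lambda_n$. By the Paley--Wiener theorem, $\phi(\zeta)/(\zeta-\lambda_n)=\int_{-1}^1\psi_n(t)e^{i\zeta t}dt$ with $\psi_n\in L^2(-1,1)$. Hence $c_n\phi'(\lambda_n)=\int_{-1}^1f\psi_n\,dt=0$.\epf

\section{Controllability up to finite codimension}

For $p=1,2$, let $H^p_N$ be the space of $2$-periodic $L^p$ functions whose Fourier coefficients with respect to $e^{i\pi nt}$ vanish for $n<N$. For the standard facts on Hardy spaces used below, see \cite{K}.

\pf{Proof of Theorem \ref{t1}(1)} Define the bounded $2$-periodic functions
$$\nu(s)=\#\big(E\cap(s+2\Z)\big),\qquad \sigma(s)=\sum_{t\in E\cap(s+2\Z)}\chi(t).$$
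For $c\in\ell^2_N$, we have $\cM_Ec=e^{i\pi\kappa t/2}F+e^{-i\pi\kappa t/2}\overline G$, where $F=\sum_{n\geq N}c_ne^{i\pi nt}$ and $G=\sum_{n\geq N}\overline{c_{-n}}e^{i\pi nt}$. Thus $|\cM_Ec|^2=|F|^2+|G|^2+2\re(\chi FG)$. By Lemma \ref{ldual}, $\cN(E)$ has finite codimension if and only if there are $N\geq1$ and $\delta\in(0,\frac12)$ such that
\begin{equation}\label{form}
\int_0^2\Big[(\nu-\delta)\big(|F|^2+|G|^2\big)+2\re(\sigma FG)\Big]ds\geq0\qquad\forall\,F,G\in H^2_N .
\end{equation}

Assume (\ref{form}), and take $G=0$. Every trigonometric polynomial has the same modulus as some $F\in H_N^2$. Hence $\nu\geq\delta$ a.e., which is (H1). Next, every $u\in H^1_{2N}$ can be factored as $u=FG$ with $F,G\in H^2_N$ and $|F|^2=|G|^2=|u|$. Multiplying $F$ by a suitable unimodular constant, we get from (\ref{form}) that
$$\Big|\int_0^2\sigma u\,ds\Big|\leq\int_0^2(\nu-\delta)|u|\,ds\qquad\forall\,u\in H^1_{2N}.$$
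By the Hahn--Banach theorem, there is a periodic $g$ with $|g|\leq\nu-\delta$ such that $\int_0^2(\sigma-g)u\,ds=0$ for all these $u$. So the Fourier coefficients of $\sigma-g$ of index at most $-2N$ vanish. On $E^\flat$ we have $\sigma\overline\chi=\nu$, and therefore $\re((\sigma-g)\overline\chi)\geq\delta$. Thus (H2) holds with $h=(\sigma-g)/\delta$.

Conversely, assume (H1) and (H2). Let $D$ be the set of those $s$ for which $\chi$ takes at least two values on $E\cap(s+2\Z)$. Since $E$ is bounded, the set $\{k\in\Z\,|\,s+2k\in E\}$ takes only finitely many values as $s$ runs over $(0,2)$. Hence $|\sigma|\leq\nu-\delta_0$ on $D$ for some $\delta_0>0$. Almost every $s\notin D$ is congruent modulo $2$ to some $t\in E^\flat$. There $\sigma=\nu\chi(t)$, so that
$$|\sigma-\varepsilon h|^2\leq\nu^2-2\varepsilon\nu+\varepsilon^2\|h\|_\infty^2\qquad(\varepsilon>0).$$
As $\nu$ is bounded and $\nu\geq1$, we can fix small $\varepsilon,\delta>0$ with $|\sigma-\varepsilon h|\leq\nu-\delta$ a.e. For large $N$, we have $\int_0^2hFG\,ds=0$ for all $F,G\in H^2_N$. We may then replace $\sigma$ by $\sigma-\varepsilon h$ in (\ref{form}), and the integrand becomes nonnegative.\epf

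\begin{lemma}\label{lloc}
Suppose that for each $s\in\R$ there are a neighborhood $V$ of $s$ and a constant $h_s\in\C$ with $\re(h_s\overline\chi)\geq1$ a.e. in $E^\flat\cap(V+2\Z)$. Then {\rm(H2)} holds.
\end{lemma}

\pf{Proof} A partition of unity on $\R/2\Z$ gives a continuous periodic $h_0$ with $\re(h_0\overline\chi)\geq1$ a.e. in $E^\flat$. Take a trigonometric polynomial $h$ with $\|h-2h_0\|_\infty\leq1$.\epf

\pf{Proof of the first assertion of Corollary \ref{c1}} Let $s$ be nonresonant. For small $\tau>0$, the set $E^\flat$ meets $s\pm\tau+2\Z$ only if $Z^\pm(s)$ consists of a single point $z^\pm$. In that case $\chi=\chi(s\pm\tau)z^\pm$ on the intersection. At most two points $\chi(s)z^\pm$ arise in this way, and they are not antipodal. They lie in an open half-plane bounded by a line through $0$, so a constant $h_s$ as in Lemma \ref{lloc} exists. Hence (H2) holds if no point is resonant.

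Now suppose that $Z^\pm(s)=\{\pm z\}$ and that $h$ satisfies (H2). For a large integer $l$, the function $H(\tau)=\overline{\chi(s)z}\,e^{i\pi l\tau}h(s+\tau)$ extends to a bounded holomorphic function in the upper half-plane. For some $\varepsilon>0$, we have $\re H\geq\frac12$ a.e. in $(0,\varepsilon)$ and $\re H\leq-\frac12$ a.e. in $(-\varepsilon,0)$. Therefore
$$\im H(iy)=\mbox{const}+\frac1\pi\int_\R\Big(\frac{\tau}{1+\tau^2}-\frac{\tau}{\tau^2+y^2}\Big)\re H(\tau)\,d\tau\longrightarrow-\infty\qquad\mbox{as }y\downarrow0 .$$
This contradicts the boundedness of $H$.\epf

\section{Unique continuation from two sets of times}

In this section we prove Theorem \ref{t2}(1). The model $\cM_E$ is no longer sufficient, and we need an exact description of the reflection. Put $\gamma=e^{i\pi\kappa}$. In terms of the Hankel functions $H^{(1,2)}_\mu=J_\mu\pm iY_\mu$, define
$$m(\zeta)=-e^{2i\zeta}\,\frac{H^{(2)}_\mu(\zeta)}{H^{(1)}_\mu(\zeta)} .$$
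This function is meromorphic for $|\arg\zeta|<\pi$, and
\begin{equation}\label{quant}
m(j_n)=e^{2ij_n}\qquad(n\geq1).
\end{equation}
We recall two facts from \cite[\S\S6.12, 7.2]{W}. First, by Hankel's asymptotic formulas, $m$ is holomorphic and bounded in $\Sigma=\{|\arg\zeta|\leq\frac{3\pi}4,\ |\zeta|\geq\rho\}$ if $\rho$ is large. Second, for $\re\zeta>0$,
$$H_\mu^{(1,2)}(\zeta)=\Big(\frac2{\pi\zeta}\Big)^{\frac12}e^{\pm i(\zeta-\frac{\pi\mu}2-\frac\pi4)}P_\pm(\zeta),\qquad
P_\pm(\zeta)=\frac1{\Gamma(\kappa+1)}\int_0^\infty e^{-x}x^\kappa\Big(1\pm\frac{ix}{2\zeta}\Big)^\kappa dx .$$
Consequently $m=\gamma P_-/P_+$.

Let $\mathcal B$ be the class of functions $b$ which are holomorphic in $\Omega=\C\setminus\{u\in\R\,|\,|u|\geq2\}$, real on $(-2,2)$, and bounded by $Ce^{C|u|}$ in the sector $S=\{|\arg u+\frac\pi2|\leq\frac\pi4\}$. For $b\in\mathcal B$, $|\arg\zeta|\leq\frac\pi4$ and $|\zeta|$ large, put
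$$\cL b(\zeta)=\int b(u)e^{-i\zeta u}du ,$$
where the integral runs from $0$ to $\infty$ along the ray on which $i\zeta u>0$. This ray lies in $S$.

\begin{lemma}\label{lb}
For each integer $k\geq1$ there is $b\in\mathcal B$ such that $m(\zeta)^k=\gamma^k(1+\cL b(\zeta))$ for $|\arg\zeta|\leq\frac\pi4$ and $|\zeta|$ large.
\end{lemma}

\pf{Proof} Since $\Omega$ is star-shaped, the convolution $(b*\tilde b)(u)=\int_0^ub(u-s)\tilde b(s)ds$ preserves $\mathcal B$, and $\cL(b*\tilde b)=\cL b\cdot\cL\tilde b$. The convolution powers satisfy $|b^{*j}(u)|\leq C^j|u|^{j-1}e^{C|u|}/(j-1)!$ in $S$, and similarly on compact subsets of $\Omega$. Hence $\sum_{j\geq1}(-1)^jb^{*j}\in\mathcal B$, and the functions $1+\cL b$ form a multiplicative group.

It remains to show that $P_\pm$ belong to this group. Fix an integer $l>\kappa+1$, and set
$$e_\pm(u)=\frac{u^{l-1}}{\Gamma(\kappa+1)\Gamma(l-\kappa-1)}\int_0^1y^\kappa(1-y)^{l-\kappa-2}\Big(1\mp\frac{uy}2\Big)^\kappa dy .$$
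These functions and all their derivatives belong to $\mathcal B$, and $e_\pm(u)=\frac{u^{l-1}}{(l-1)!}+O(u^l)$ at $0$. The substitution $x_1=i\zeta uy$, $x_2=i\zeta u(1-y)$ gives $(i\zeta)^l\cL e_\pm=P_\pm$. Integrating by parts $l$ times, we obtain $P_\pm=1+\cL(e_\pm^{(l)})$.\epf

Fix $k\geq1$ and the corresponding $b$. Write
$$Ba(t)=a(t)+\int_0^tb(t-s)a(s)\,ds,\qquad a^*(z)=\overline{a(\bar z)} .$$
For a real-valued $f\in X$, put $f_+(z)=\sum_{n\geq1}c_ne^{ij_nz}$ for $\im z\geq0$, and $f_-=f_+^*$. Then $f=f_++f_-$ on $\R$. Applying (\ref{ing}) on horizontal lines, we see that $f_+(z)/(z+i)$ belongs to the Hardy space $H^2$ of the upper half-plane. Therefore $f_+$ takes its boundary values nontangentially a.e.

\begin{lemma}\label{lref}
For each real-valued $f\in X$, there is a function $g=g^*$, holomorphic in $|t|<\frac12$, such that
\begin{equation}\label{ref}
f(t+2k)=\gamma^kBf_+(t)+\gamma^{-k}Bf_-(t)+g(t)\qquad\mbox{for a.e. }t\in(-\tfrac12,\tfrac12).
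\end{equation}
\end{lemma}

\pf{Proof} Let $\lambda=j_n$ be large, and let $t\in\C$, $|t|<\frac12$. By Cauchy's theorem,
$$B(e^{i\lambda\cdot})(t)=e^{i\lambda t}\Big(1+\int_0^{-i}b(u)e^{-i\lambda u}du\Big)+\int_{-i}^tb(u)e^{i\lambda(t-u)}du .$$
By Lemma \ref{lb} and (\ref{quant}), the bracket equals $\gamma^{-k}e^{2ik\lambda}+O(e^{-\lambda})$, while $|e^{i\lambda t}|\leq e^{\lambda/2}$. In the last integral, put $u=t-y(t+i)$ with $0\leq y\leq1$. Then $\im(t-u)\geq y/2$, so this integral is $O(1/\lambda)$. Hence the holomorphic functions
$$r_n(t)=e^{ij_n(t+2k)}-\gamma^kB(e^{ij_n\cdot})(t)$$
are $O(1/n)$, uniformly in $|t|<\frac12$. The series $g_+=\sum_{n\geq1}c_nr_n$ converges uniformly, and $f_+(t+2k)=\gamma^kBf_+(t)+g_+(t)$ in $L^2(-\frac12,\frac12)$. Since $b$ is real, adding the conjugate identity gives (\ref{ref}) with $g=g_++g_+^*$.\epf

The next lemma is the place where the branching of the Hankel functions at $0$ is used.

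\begin{lemma}\label{lrig}
Let $\kappa\notin\Z$, $f\in X$ and $r\in(0,\frac12)$. If $f(t+2k)=\gamma^kBf(t)$ for a.e. $t\in(0,r)$, then $f=0$.
\end{lemma}

\pf{Proof} Consider the meromorphic functions on $\C$
$$R_0(\zeta)=\sum_{n\in\Z^*}\frac{c_n}{\zeta-\lambda_n},\qquad R_k(\zeta)=\sum_{n\in\Z^*}\frac{c_ne^{2ik\lambda_n}}{\zeta-\lambda_n},$$
and put $W=R_k-m^kR_0$. By (\ref{quant}), $W$ has no poles in $\Sigma$. By the Cauchy--Schwarz inequality, $R_0$ and $R_k$ are bounded outside a union of disjoint discs of fixed radius centered at the $\lambda_n$. By the maximum principle, $W$ is bounded in $\Sigma$, after enlarging $\rho$.

Let $\zeta\to\infty$ along the ray $\arg\zeta=-\frac\pi4$. We deform the part $|u|\leq r$ of the path in $\cL b$ into the segment $[0,r]$ followed by an arc of $|u|=r$. On this arc, $|e^{-i\zeta u}|\leq e^{-r|\zeta|/\sqrt2}$. Lemma \ref{lb} thus gives, for some $\delta>0$,
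$$m(\zeta)^k=\gamma^k\Big(1+\int_0^rb(u)e^{-i\zeta u}du\Big)+O(e^{-\delta|\zeta|}).$$
Moreover, $R_0(\zeta)=i\int_0^\infty f(t)e^{-i\zeta t}dt$, and the same formula holds for $R_k$ with $f(t+2k)$ in place of $f(t)$. By the convolution theorem,
$$W(\zeta)=i\int_0^\infty\Big[f(t+2k)-\gamma^kf(t)-\gamma^k\int_0^{\min(t,r)}b(u)f(t-u)du\Big]e^{-i\zeta t}dt+O(e^{-\delta|\zeta|}).$$
The bracket vanishes on $(0,r)$, and its $L^2$ norms on unit intervals are bounded. Hence $W$ decays exponentially along the ray.

The function $\widetilde W(\xi)=W(\xi^{3/2})$ is bounded in a half-plane $\re\xi\geq\rho_1$, and it decays faster than any exponential along $\arg\xi=-\frac\pi6$. This ray cuts the half-plane into two sectors of opening less than $\pi$. For each $l>0$, the Phragm\'en--Lindel\"of principle in these sectors shows that $e^{l(\xi-\rho_1)}\widetilde W(\xi)$ is bounded in the half-plane. It is then bounded there by $\sup|\widetilde W|$, by the same principle. Letting $l\to\infty$, we get $W\equiv0$.

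Suppose that $f\neq0$. Then $R_0\not\equiv0$ and $m^k=R_k/R_0$. So the $k$-th power of $q=H^{(2)}_\mu/H^{(1)}_\mu$ extends from the positive axis to a meromorphic function on $\C$. Since $J_\mu/Y_\mu\to0$ as $\zeta\downarrow0$, we have $q\to-1$. Hence $q$ itself extends holomorphically to a neighborhood of $0$, and $Y_\mu/J_\mu=-i(1-q)/(1+q)$ is meromorphic at $0$.

This is impossible. If $\mu\in\Z$, then $Y_\mu/J_\mu$ is the sum of $\frac2\pi\log\zeta$ and a meromorphic function. If $\mu\notin\Z$, then $Y_\mu/J_\mu=\cot\pi\mu+\zeta^{-2\mu}\phi(\zeta)$, where $\phi$ is holomorphic near $0$ and $\phi(0)\neq0$. In this case $2\mu\notin\Z$, because $\kappa\notin\Z$.\epf

\pf{Proof of Theorem \ref{t2}(1)} Let $f\in X$ vanish a.e. in $A\cup(A+2k)$, where $|A|>0$. By Lemma \ref{ldual}, we have to show that $f=0$. We may assume that $f$ is real and, after a translation, that $0$ is a density point of $A$. Put $p=\gamma^k$, and let $g$ be as in Lemma \ref{lref}.

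\medskip\noindent{\it Case 1: $p=\bar p$.} Here (\ref{ref}) reads $f(t+2k)=pBf(t)+g(t)$. For $j\geq0$ and $|t|<\frac12$, set
$$U_j(t)=p\int_0^tb^{(j)}(t-s)f(s)\,ds+g^{(j)}(t).$$
These functions are locally absolutely continuous, and $U_j'=p\,b^{(j)}(0)f+U_{j+1}$. We have $U_0=0$ a.e. in $A\cap(-\frac12,\frac12)$. The derivative of an absolutely continuous function vanishes a.e. on its zero set. By induction, every $U_j$ vanishes a.e. in $A\cap(-\frac12,\frac12)$. By continuity, $g^{(j)}(0)=U_j(0)=0$ for all $j$. Hence $g\equiv0$, and Lemma \ref{lrig} gives $f=0$.

\medskip\noindent{\it Case 2: $d=p-\bar p\neq0$.} We correct $f_+$ so that it vanishes on $A$, at the price of satisfying only a $\bar\partial$ inequality. Let $r\in(0,\frac14)$ and $\Delta=\{|z|<r,\ \im z>0\}$. Let $\mathcal A$ be the space of functions continuous in $|\xi|\leq r$ and holomorphic in $|\xi|<r$, with the maximum norm. For $z\in\overline\Delta$, define an operator $\Lambda_z$ on $\mathcal A$ and an element $y_z\in\mathcal A$ by
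\begin{align*}
(\Lambda_za)(\xi)&=d\,Ba(\xi)-p\int_0^zb(\xi-s)a(s)\,ds+\bar p\int_0^{\bar z}b(\xi-s)a(s)\,ds,\\
y_z(\xi)&=g(\xi)+p\int_0^zb(\xi-s)f_+(s)\,ds+\bar p\int_0^{\bar z}b(\xi-s)f_-(s)\,ds .
\end{align*}
The integrals in $y_z$ are taken term by term. After one integration by parts, the terms are seen to be $O(|c_n|/n)$ uniformly. So $\Lambda_z$ and $y_z$ depend continuously on $z\in\overline\Delta$ and smoothly on $z\in\Delta$, in norm. Since $\|\Lambda_z-dI\|\leq Cr$, we can fix $r$ such that $\|\Lambda_z^{-1}\|\leq2/|d|$. Put
$$a_z=-\Lambda_z^{-1}y_z\in\mathcal A,\qquad V(z)=f_+(z)-a_z(z).$$

Because $b$ and $g$ are real on the real axis, we have $(\Lambda_za)^*=-\Lambda_z(a^*)$ and $y_z^*=y_z$. Hence $a_z^*=-a_z$, and so $f_-(\bar z)+a_z(\bar z)=\overline{V(z)}$. Differentiating $\Lambda_za_z+y_z=0$ with respect to the parameter $z\in\Delta$, we obtain
\begin{equation}\label{da}
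\Lambda_z(\partial_za_z)=-p\,b(\cdot-z)V(z),\qquad \Lambda_z(\partial_{\bar z}a_z)=-\bar p\,b(\cdot-\bar z)\overline{V(z)} .
\end{equation}
Now $\partial_{\bar z}V(z)=-(\partial_{\bar z}a_z)(z)$, since $f_+$ and each $a_z$ are holomorphic. Therefore
\begin{equation}\label{vek}
|\partial_{\bar z}V|\leq C|V|\qquad\mbox{in }\Delta .
\end{equation}

For real $t\in(-r,r)$ we have $(\Lambda_ta)(t)=d\,a(t)$. Together with (\ref{ref}), this gives
\begin{equation}\label{bd}
-d\,a_t(t)=y_t(t)=f(t+2k)-pf_+(t)-\bar pf_-(t)\qquad\mbox{a.e.}
\end{equation}
For a.e. $t\in A\cap(-r,r)$, we have $f(t+2k)=0$ and $f_-(t)=-f_+(t)$, so that $a_t(t)=f_+(t)$. Thus $V$ has nontangential limit $0$ a.e. in $A\cap(-r,r)$, which is a set of positive measure.

We now apply the similarity principle. Let $\beta=\partial_{\bar z}V/V$ where $V\neq0$, and $\beta=0$ elsewhere. By (\ref{vek}), $\beta\in L^\infty(\Delta)$ and $\partial_{\bar z}V=\beta V$. The Cauchy transform $\psi$ of $\beta1_\Delta$ is continuous on $\C$, belongs to $W^{1,2}_{\rm loc}$, and satisfies $\partial_{\bar z}\psi=\beta$ in $\Delta$. Hence $e^{-\psi}V$ is holomorphic in $\Delta$. It has nontangential limit $0$ on a set of positive measure, so it vanishes identically by the Luzin--Privalov theorem \cite[Chapter III]{K}.

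Thus $V\equiv0$. By (\ref{da}), $a_z=a$ does not depend on $z\in\overline\Delta$. Consequently $f_+=a$ and $f_-=a^*=-a$ a.e. in $(-r,r)$. So $f(t)=0$ there, and (\ref{bd}) gives $f(t+2k)=0$ there as well. By Lemma \ref{lrig}, $f=0$.\epf

\section{Null controllability and counterexamples}

\pf{Proof of Theorem \ref{t1}(2) and (3)} In (2), the conditions are necessary by part (1). Assume that they hold. By Lemma \ref{ldual}, it suffices to show that $\cO_E$ is injective. By (H1) and $|E|\neq2$, we have $|E|>2$. Hence $|E\cap(E+2k)|>0$ for some $k\geq1$. If $\kappa\notin\Z$, Theorem \ref{t2}(1) applies. The only other case with $\alpha\notin\cS$ is $\kappa=0$. Then $j_n=\pi n$, every $f\in X$ is $2$-periodic, and (H1) gives injectivity. This proves (2), and with it the second assertion of Corollary \ref{c1}.

The first case of (3) follows from part (1) and Lemma \ref{lint}. For the second, we use the invariance argument of \cite{BLR}. By compactness, there are $\varepsilon_0>0$ and a finite union of open intervals $E_0$ which meets every set $t+2\Z$ and satisfies $E_0+[-\varepsilon_0,\varepsilon_0]\subset E$. The set $E_0$ has no resonant point, because $Z^+(s)\cap Z^-(s)\neq\emptyset$ for every $s$. So $\cN(E_0)$, and hence $\cN(E)$, has finite codimension.

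The spaces $K_\varepsilon=\{f\in X\,|\,f=0\mbox{ a.e. in }E_0+[-\varepsilon,\varepsilon]\}$ are finite-dimensional, and they decrease as $\varepsilon$ increases. So they all equal one space $K$ for small $\varepsilon>0$. This space is invariant under small translations, hence under all translations. If $K\neq\{0\}$, it contains a common eigenvector of the translations, that is, some $e^{i\lambda_nt}$. This is absurd. Hence $\cO_E$ is injective.\epf

Two of the counterexamples use a pattern of control times along which the phase turns clockwise. Suppose that $2\kappa\notin\Z$, and write $N=N_\alpha\geq2$. Let $\mathcal K=\{0,N-1,N\}$ if $N\|\kappa\|>\frac12$, and $\mathcal K=\{0,1,\dots,2N-1\}$ if $N\|\kappa\|=\frac12$. In both cases, the points $e^{2\pi i\kappa k}$, $k\in\mathcal K$, are distinct and cut the unit circle into arcs shorter than $\pi$. Define a $2$-periodic step function $k(x)\in\mathcal K$ by requiring that $\omega(x)=e^{2\pi i\kappa k(x)}$ be the point nearest to $e^{-i\pi x}$. Then
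\begin{equation}\label{om}
\omega(x)=e^{-i\pi x+i\varphi(x)},\qquad\|\varphi\|_\infty<\frac\pi2,
\end{equation}
where $\varphi$ is real, periodic, piecewise linear, and continuous at $0$.

\pf{Proof of Corollary \ref{c2}} Write $N=N_\alpha$.

(1) Let $T<2N$. For each $s$, the set $[0,T]\cap(s+2\Z)$ consists of at most $N$ consecutive points of $s+2\Z$. The values of $\chi$ there lie on an arc of length at most $2\pi(N-1)\|\kappa\|<\pi$. Since $[0,T]$ is compact, Lemma \ref{lloc} applies to every $E\subset(0,T)$. The claim follows from Theorem \ref{t1}(2).

(2) Let $T>2N$. Choose $0<\eta<\eta'<2$ with $2N+\eta'<T$, and put
$$E=(\eta,2)\cup(2+\eta,2+\eta')\cup E'.$$
Here $E'\subset(0,\eta)+\{0,2,\dots,2N\}$ will be an open set containing exactly one point of $s+2\Z$ for a.e. $s\in(0,\eta)$. Then (H1) holds, $|E|>2$, and $E'\subset E^\flat$ up to a null set. By Theorem \ref{t1}(1), it suffices to violate (H2).

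If $N\|\kappa\|=\frac12$, take $E'=(0,\frac\eta2)\cup(2N+\frac\eta2,2N+\eta)$. The point $\frac\eta2$ is resonant.

If $N\|\kappa\|>\frac12$, let $\widetilde\varphi$ be the conjugate function of $\varphi$ in (\ref{om}), and set $u=e^{i\pi x+\widetilde\varphi-i\varphi}$. Since $\|\varphi\|_\infty<\frac\pi2$, Zygmund's theorem \cite[Chapter V]{K} gives $u\in H^1_1$. Moreover $u=\overline\omega|u|$. For $l\geq1$, put $I_l=(2^{-l}\eta,2^{1-l}\eta)$ and fix $\psi_l\in C_0^\infty(I_l)$ with $\psi_l\geq0$ and $\int\psi_l=1$. Let $\mathcal H_l$ be the set of $2$-periodic $h$ with $\|h\|_\infty\leq l$ whose Fourier coefficients of index less than $-l$ vanish.

The Fourier coefficient of $h\psi_l\overline\chi|_{(0,2)}$ of index $-j$ is $O(j^{-2})$ as $j\to\infty$, uniformly in $h\in\mathcal H_l$. The function $u$ has bounded Fourier coefficients, which vanish for nonpositive indices. Hence $\int h\psi_l\overline\chi\,u(qs)ds\to0$ as the integer $q$ tends to infinity, uniformly in $h\in\mathcal H_l$. On the other hand, $\int\psi_l|u(qs)|ds$ tends to the mean of $|u|$, which is positive. So we can fix $q_l$ such that
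\begin{equation}\label{ql}
\re\int_{I_l}h(s)\,\overline{\chi(s)\omega(q_ls)}\,\psi_l(s)|u(q_ls)|\,ds<\int_{I_l}\psi_l(s)|u(q_ls)|\,ds\qquad\forall\,h\in\mathcal H_l .
\end{equation}
Let $E'$ be the interior of $\bigcup_l\{s+2k(q_ls)\,|\,s\in I_l\}$. At the point $s+2k(q_ls)$, the value of $\chi$ is $\chi(s)\omega(q_ls)$. A function $h$ as in (H2) would belong to some $\mathcal H_l$, contradicting (\ref{ql}).\epf

\pf{Proof of Theorem \ref{t2}(2)} Let $\kappa\in\Z$. The functions $Q_\pm(\zeta)=\zeta^\kappa P_\pm(\zeta)$ are monic polynomials with algebraic coefficients, and $P_-(\zeta)=P_+(-\zeta)$. Since $\gamma=\pm1$, (\ref{quant}) gives
\begin{equation}\label{zn}
z_n:=\gamma e^{2i\lambda_n}=\frac{Q_-(\lambda_n)}{Q_+(\lambda_n)}\qquad\mbox{for all }n\in\Z^* .
\end{equation}
Hence every $f\in X$ satisfies, in the sense of distributions,
\begin{equation}\label{ode}
Q_+(-i\partial_t)^kf(\cdot+2k)=\gamma^kQ_-(-i\partial_t)^kf .
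\end{equation}
The exponentials in $\cM_{(0,2)}$ form an orthogonal basis of $L^2(0,2)$ with finitely many elements removed. So $\cO_{(0,2)}$ is a Fredholm operator, and it is injective by Lemma \ref{lint}.

After a translation, $I\subset(0,2)$. Restriction then identifies $\{f\in X\,|\,f|_I=0\}$ with a closed subspace of finite codimension in $L^2((0,2)\setminus I)$. For such $f$, by (\ref{ode}), the function $f(\cdot+2k)|_I$ lies in a fixed finite-dimensional space. Therefore the functions in $X$ which vanish on $I\cup(I+2k)$ are also identified with a closed subspace of finite codimension in $L^2((0,2)\setminus I)$. In particular, $\cO_E$ is not injective.\epf

\pf{Proof of Theorem \ref{t1}(4)} {\it The case $2\kappa\notin\Z$.} For an integer $q\geq1$, let $E=\{s+2k(qs)\,|\,0<s<2\}$. This is a finite union of intervals which satisfies (H1) and $|E|=2$. Let $l$ be the integer nearest to $\kappa$. By (\ref{om}), the function $\sigma$ of Section 3 is
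$$\sigma(s)=e^{-i\pi(q-l)s}e^{i\varphi_1(s)},\qquad\varphi_1(s)=\varphi(qs)+\pi(\kappa-l)s\qquad(0<s<2).$$
All jumps of the periodic extension of $\varphi_1$ are smaller than $\pi$ in modulus. Thus no point is resonant, and (H2) holds.

Identify $L^2(E)$ with $L^2(0,2)$. Up to a unimodular factor, $\cM_E$ becomes the map $(F,G)\mapsto\sigma F+\overline G$ on $H^2_1\times H^2_1$. Its kernel and cokernel are isomorphic to those of the Toeplitz operator on $H^2_0$ with symbol $e^{i\pi s}\sigma$. Complete the range of a piecewise continuous symbol to a closed curve by chords across the jumps. If this curve avoids $0$, the Toeplitz operator is Fredholm, and its index is minus the winding number of the curve \cite[Theorem 2.74]{BS}. Here the index is $q-l-1$. The compact perturbation $\cO_E$ has the same index, so it is not injective when $q>l+1$.

\medskip\noindent{\it The case $\alpha\in\cS$.} Now $\kappa\geq1$ is an integer, and (H2) holds for every set. We construct a nonzero $f\in X$ with a large zero set, by an iteration of convex integration type. Let $I=(0,1)$ and $J=(1,2)$. Let $Y$ be the space of real $f\in X$ which vanish on $I\cup(I+2)$. By the preceding proof, $Y$ is identified with a closed subspace of finite codimension in $L^2(J;\R)$. For $f\in Y$, $j\in\Z$ and $t\in\overline J$, write
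$$f_j(t)=\gamma^jf(t+2j)=\sum_nc_nz_n^je^{i\lambda_nt}.$$
Since $z_n=1+O(1/|n|)$, each map $f\mapsto f_j-f_0$ is compact from $Y$ to $C(\overline J)$.

Apply Theorem \ref{t2}(2) to a slightly larger interval and mollify. This gives a nonzero $f\in Y$ with $c\in\ell^1$. Infinitely many $c_n$ are nonzero, since $f$ vanishes on an interval.

We have $Q_-/Q_+=1-i\kappa(\kappa+1)\zeta^{-1}+O(\zeta^{-2})$. Hence $z_n\neq1$ for every $n$. Otherwise, by (\ref{zn}), $\lambda_n$ would be both a root of $Q_+-Q_-\not\equiv0$ and a nonzero integer multiple of $\frac\pi2$, contradicting the transcendence of $\pi$. Also, $Q_-/Q_+$ is injective near infinity. So for large $|n|$, the number $z_n$ differs from all $z_{n'}$ with $n'\neq n$.

It follows that, for each $t\in\overline J$, the real almost periodic sequence $j\mapsto f_j(t)$ is nonzero and has mean zero. It therefore takes both signs. By compactness, there is $K\geq1$ such that
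$$d_f(t)=\min\Big\{\max_{|j|\leq K}f_j(t),\ -\min_{|j|\leq K}f_j(t)\Big\}$$
has a positive lower bound on $J$.

Starting from $f^0=f$, we define $f^{n+1}=f^n+\psi^n$. Suppose that $d_{f^n}\geq\delta_n$ a.e. in $J$, with $\delta_n\in(0,1)$. We choose $\psi^n\in Y$, orthogonal in $L^2(J)$ to $f^0,\psi^0,\dots,\psi^{n-1}$, such that
$$|\psi^n|=\tfrac12d_{f^n}\ \mbox{ a.e. in }J,\qquad\max_{|j|\leq K}\|\psi^n_j-\psi^n_0\|_{C(\overline J)}\leq2^{-n-2}\delta_n .$$
This choice is possible. A compact operator has arbitrarily small norm on a suitable closed subspace of finite codimension. So, apart from the prescribed modulus, it suffices to impose finitely many continuous homogeneous linear conditions in $L^2(J;\R)$. By Lyapunov's convexity theorem, these can be met by choosing the sign of $\psi^n$ measurably. We get $d_{f^{n+1}}\geq\delta_n/4$, and the iteration continues.

The differences $f^n_j-f^n_0$, $|j|\leq K$, are bounded on $J$ uniformly in $n$. Since the numbers $f_j^n(t)$ take both signs, the functions $f^n$ are uniformly bounded on $J$ as well. By orthogonality, $\sum_n\|\psi^n\|^2_{L^2(J)}<\infty$, and $f^n$ converges in $Y$ to some $f^\infty\neq0$. As $\|d_{f^n}\|_{L^2(J)}=2\|\psi^n\|_{L^2(J)}\to0$, we have $d_{f^\infty}=0$ a.e. in $J$. So for a.e. $t\in J$, one of the values $f^\infty(t+2j)$, $|j|\leq K$, is zero.

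Let $E$ be the zero set of $f^\infty(\cdot-2K)$ in $(0,4K+2)$. It satisfies (H1) and $|E|\geq3$, and $\cO_E$ is not injective. This completes the proof.\epf

\end{document}
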